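# On the Conflict Between Stopping Early and Meeting a Deadline in Almost-Fixed-Length Channel Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An almost-fixed-length feedback code overruns its nominal length $\ell$ with probability at most about $e^{-\gamma\ell}$ and never runs past $K\ell$. Each requirement alone bounds the error exponent. We ask whether one code can attain the smaller of the two bounds. In general it cannot: already for $K=2$, the optimal exponent can be an arbitrarily small fraction of that value. For discrete memoryless channels with positive transition probabilities, and rates $R$ with $R/K$ above a channel-dependent critical rate, we determine the optimal exponent. It is given by a Hamilton–Jacobi equation in two variables whose Hamiltonian is the inverse of Gallager's function $E_0$. In this range, the two requirements can conflict only if $E_0$ is not concave.

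## I. Introduction

Feedback improves the reliability of a discrete memoryless channel (DMC) most when the receiver may choose when to decode [2]. Lalitha and Javidi [1] showed that very little of this freedom is needed. Their almost-fixed-length feedback (AFLF) codes obey two constraints. The *overflow constraint* asks that the stopping time exceed $\ell$ with probability at most $e^{-\gamma\ell}$. The *deadline* asks that it never exceed $K\ell$.

Dropping the deadline leaves an error-erasure code of length $\ell$. Dropping the overflow constraint leaves a fixed-length code of length $K\ell$. The converse in [1] is the minimum of the two resulting bounds. For binary hypothesis testing, the same paper proves that the analogous converse is tight, so a test pays nothing for having to meet both constraints.

A test has no control over its samples, whereas an encoder must choose its inputs before it knows which constraint will matter. Can one encoder serve both constraints as well as it could serve each alone? If not, how much is lost?

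**Example 1.** Suppose the transmitter can choose between a fast, fragile mode and a slow, safe mode. The safe mode can deliver the message by time $2\ell$, but not by time $\ell$. To stop early, the encoder must use the fast mode. To stop early with exponentially high probability, it must persist with that mode through a run of bad noise whose length is proportional to $\ell$. This uses up time that the safe mode needed. We compute the resulting loss in Section IV.

Our contributions, all for DMCs with positive transition probabilities, are the following.

- We determine the reliability function of AFLF codes when $R/K$ is at least a critical rate $R_0<C$, defined in Section II (Theorem 1).
- In this range, we show that the minimum of the two separate bounds is attained if $E_0$ lies above one specific chord. The condition is also necessary when the two bounds are equal and their optimizers are unique (Theorem 2). At rates sufficiently close to capacity, the minimum is attained for all $\gamma>0$ and $K>1$ (Corollary 1).
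- We solve the equation asymptotically for a family of channels with growing alphabets. With $K=2$, the minimum overstates their reliability by an arbitrarily large factor (Theorem 3).

### A. Related Work

The closest work is [1], whose code follows a Yamamoto–Itoh block [3] with a fresh random code. Forney [4] introduced error-erasure exponents, and Nakiboğlu and Zheng [5] gave inner and outer bounds for them with feedback. Gopala et al. [6] studied ARQ with a deadline. For fixed-length feedback codes, Nakiboğlu [7] proved the sphere packing bound following Augustin, and a recent preprint [8] treats their reliability function at all positive rates. Results on error-erasure codes or on fixed-length codes address one constraint at a time. Theorem 3 shows that the minimum of even the exact answers to those two problems is not the answer to ours.

We use several known ideas. Threshold decoding with a score for each message appears in [10], and sequential confirmation followed by resumed communication appears in [2], [11]. Wagner, Shende and Altuğ [12] adapt the input distribution to the accumulated information density. Steering by a regularized value function is a technique from control theory [13], and our chord condition is a form of Blackwell's approachability condition [14]. The converse combines Arıkan's guessing inequality [15], the list reduction of [16] and [5], and Augustin's use of subblocks [7].

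*Notation:* Logarithms are natural, $u^+=\max\{u,0\}$, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence.

Section II defines the codes and the critical rate. Section III gives the reliability function, and Section IV compares it with the separate bounds. The longer proofs are in the Appendix.

## II. Types of Codes and the Critical Rate

Throughout, $W$ is a DMC with finite alphabets, capacity $C>0$, and $W(y|x)\ge e^{-b}$ for all $x,y$. We write $W_x=W(\cdot|x)$ and $C_1=\max_{u,v}D(W_u\|W_v)$. Messages are equiprobable, feedback is noiseless and instantaneous, and common randomness is allowed.

### A. Fixed-Length Feedback Codes

Define
$$E_0(\rho)=\max_P\Big\{-\log\sum_y\Big(\sum_xP(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big\},\qquad E_{\rm sp}(R)=\sup_{\rho\ge0}\{E_0(\rho)-\rho R\},$$
and let $P_\rho$ attain the first maximum. For each $P$ with positive mutual information, the expression being maximized is strictly increasing and strictly concave in $\rho$ [9, Thm. 5.6.3]. Hence $E_0$ is continuous and strictly increasing, and $E_0(\rho)/\rho$ decreases strictly from the limit $C$. Because of the maximum over $P$, the function $E_0$ need not be concave [9, Sec. 5.6].

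**Fact 1** ([9], [7, Thm. 1]). Let $0<R<C$. The reliability function of fixed-length feedback codes satisfies $\mathcal E_{\rm FLF}(R)\ge\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}$. Every feedback code of length $n$ and rate $R$ has error probability at least $e^{-n(E_{\rm sp}(R)+o(1))}$.

### B. Almost-Fixed-Length Feedback Codes

**Definition 1.** Let $\gamma>0$ and $K>1$. An exponent $E$ is *achievable* at rate $R$ if, for every $\delta>0$ and all large $\ell$, some feedback code with at least $e^{\ell R}$ messages and stopping time $\tau$ satisfies
$$\tau\le K\ell,\qquad \mathsf P(\tau>\ell)\le e^{-\ell(\gamma-\delta)},\qquad \mathsf P(\text{error})\le e^{-\ell(E-\delta)}.$$
The largest achievable exponent is $\mathcal E_{\rm AFLF}(R,\gamma,K)$. The error-erasure exponent $\mathcal E_{\rm ee}(R,\gamma)$ is defined in the same way, except that $\{\tau>\ell\}$ is declared an erasure and is not counted as an error.

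**Remark 1.** Unlike [1], we allow real $K$ and put the slack $\delta$ in the overflow constraint as well. By monotonicity, the slack can change the value for at most countably many $\gamma$.

**Fact 2** ([1, Props. 1 and 2]). We have $\sup_K\mathcal E_{\rm AFLF}(R,\gamma,K)=\mathcal E_{\rm ee}(R,\gamma)$ and
$$\mathcal E_{\rm AFLF}(R,\gamma,K)\le\mathcal E_{\rm sep}(R,\gamma,K):=\min\{\mathcal E_{\rm ee}(R,\gamma),\ KE_{\rm sp}(R/K)\}.$$
Here we have used Fact 1 to replace Haroutunian's exponent in [1] by the smaller $E_{\rm sp}$.

### C. The Critical Rate

For inputs $u,v$, let $\mu_{uv}(\lambda)=-\log\sum_yW(y|u)^{1-\lambda}W(y|v)^\lambda$. Let $\mu$ be the concave envelope of $\max_{u,v}\mu_{uv}$ on $[0,1]$.

**Definition 2.** A number $\rho_0\in(0,1]$ is *admissible* if the following hold.

1. The slope $q(\rho)=\dfrac{E_0(\rho_0)-E_0(\rho)}{\rho_0-\rho}$ is nonincreasing on $[0,\rho_0)$, and $q(\rho)\le R_0:=q(\rho_0-)$ for all $\rho>\rho_0$.
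2. Some pair $x,x'$ has $\mu_{xx'}=\mu$ on $[0,\beta]$, where $\beta=\rho_0/(1+\rho_0)$.

We call $R_0$ the *critical rate* and put $s_0=E_0(\rho_0)$.

For a binary symmetric channel, $\rho_0=1$ is admissible and $R_0$ is the usual critical rate. Condition 1 does not require $E_0$ to be concave on $[0,\rho_0]$.

**Lemma 1.** Every sufficiently small $\rho_0$ is admissible, with $E_0$ concave on $[0,\rho_0]$. Every admissible $\rho_0$ has $0<R_0<C$ and $\mu_{xx'}(\beta)>s_0$.

The proof is in Appendix A. From now on, fix any admissible $\rho_0$.

Let $H=E_0^{-1}$ on $[0,s_0]$. Extend $H$ by zero to the left, and linearly with slope $1/R_0$ to the right. Condition 1 gives
$$E_0(H(s))\le s\quad(s\ge0),\qquad E_{\rm sp}(R)=\max_{0\le s\le s_0}\{s-RH(s)\}\quad(R\ge R_0).\tag{1}$$

For $0\le s\le s_{\max}:=\max\mu$, let $\Lambda(s)=\min\{\lambda:\mu(\lambda)\ge s\}$. This function is continuous, increasing and convex, and $\Lambda(s)\ge s/C_1$. For $s\le s_0$ we have $\mu_{xx'}(\Lambda(s))=s$.

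## III. Rate-Reliability Under Both Constraints

Write the target error exponent as $\gamma+T$ with $T\ge0$. We work on the half-plane of points $(t,r)$ with $r\ge0$. Informally, $t\ell$ is the elapsed time and $r\ell$ is the number of nats still to be delivered. Define the affine functions
$$A_s(t,r)=T\Lambda(s)+s(t-1)+rH(s),\qquad B_s(t,r)=T+s(t-K)+rH(s),$$
and let $A=\min_{0\le s\le s_0}A_s$ and $B=\min_{0\le s\le s_0}B_s$. The function $A$ describes the decision at time $\ell$, and $B$ describes the decision at time $K\ell$. They are coupled by the equation
$$\partial_rV=H(\partial_tV)\quad(r>0),\qquad V(t,0)=g(t):=\max\{A(t,0),B(t,0)\}.\tag{2}$$

A vector $p$ is a *subgradient* of $U$ at $z$ if $U(z+v)\ge U(z)+p\cdot v-o(|v|)$. It is a *supergradient* if $U(z+v)\le U(z)+p\cdot v+o(|v|)$.

**Definition 3.** A Lipschitz function is a *supersolution* if each of its subgradients $(s,\rho)$ in $\{r>0\}$ has $\rho\ge H(s)$. It is a *subsolution* if each of its supergradients there has $\rho\le H(s)$. A *viscosity solution* is both.

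**Fact 3** ([17], [18]). For continuous $H$ and Lipschitz $g$, problem (2) has a unique Lipschitz viscosity solution. A subsolution that lies below a supersolution at $r=0$ lies below it everywhere. Solutions converge locally uniformly when $H$ and $g$ do, provided the Lipschitz constants of the data $g$ stay bounded.

Denote the solution by $V=V_T$. The following is our main result.

**Theorem 1.** Let $W$ be positive and $\rho_0$ admissible. For $K>1$, $KR_0\le R<C$ and $0<\gamma\le E_{\rm sp}(R)$,
$$\mathcal E_{\rm AFLF}(R,\gamma,K)=\gamma+\max\{T\ge0:\ V_T(0,R)\le-\gamma\}.$$

**Remark 2.** If $R\ge R_0$ and $\gamma>E_{\rm sp}(R)$, then $\mathcal E_{\rm AFLF}=\mathcal E_{\rm ee}=E_{\rm sp}(R)$. To see this, count overflows as errors and apply Fact 1 and (1).

To prove the theorem, we merge the two probabilities into one cost, in the manner of [4]. For an integer $i\le\ell$, let
$$J_\ell(i,M)=\min\big\{\mathsf P(\tau>\ell)+e^{T\ell}\,\mathsf P(\text{error})\big\}.$$
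The minimum is over codes with $M$ messages that start at time $i$ and stop at time $\ell$ or $\lfloor K\ell\rfloor$. Postponing a decision to one of these two times costs nothing. Revealing a random subset that contains the message shows that $J_\ell(i,M)$ is nondecreasing in $M$.

The exponent $\gamma+T$ is achievable exactly when $\limsup_\ell\ell^{-1}\log J_\ell(0,\lceil e^{\ell R}\rceil)\le-\gamma$. By Fact 1 and (1), this holds for $T=0$. Theorem 1 therefore follows from Propositions 1 and 2 below.

Call $s_1,s_2\in[0,s_0]$ *compatible* if $H$ lies on or below its chord between them. Equivalently, $E_0$ lies on or above its chord between $H(s_1)$ and $H(s_2)$.

**Lemma 2.**

1. All subgradients and supergradients of $V$ in $\{r>0\}$ lie in $[0,s_0]\times[0,\rho_0]$, and $V$ is nondecreasing in $r$.
2. If $c$ is continuous and convex on $[0,S]$, then $\min_{0\le s\le S}\{c(s)+st+rH(s)\}$ is a subsolution. In particular, $V\ge\max\{A,B\}$.
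3. If $s_1,s_2$ are compatible, then $V\le\max\{A_{s_1},B_{s_2}\}$. Both $0$ and $s_0$ are compatible with every point of $[0,s_0]$.

The proof is in Appendix B.

### A. Achievability: A Code Steered by the Solution

In our code, each message uses the slope of $V$ at its own position to choose its input distribution. Let $M=\lceil e^{\ell R}\rceil$, let $\epsilon=\ell^{-1/2}$, and let $L>0$ be a Lipschitz constant of $V$. Put
$$V_\epsilon(z)=\min_{z'}\Big\{V(z')+\frac{|z-z'|^2}{2\epsilon}\Big\}.$$
Every minimizer has $|z-z'|\le2L\epsilon$. For $z=(t,r)$ with $r>2L\epsilon$, fix a minimizer $z'$ and write $(s(z),\rho(z))=(z-z')/\epsilon$. This vector is a subgradient of $V$ at $z'$, so
$$0\le\rho(z)\le\rho_0,\qquad s(z)\le E_0(\rho(z)).\tag{3}$$
Let $h$ be a large constant. The code has three parts.

**(i) Communication.** Each message $m$ has a score $S_m$, initially zero, and a position $z_m=(j/\ell,(\log M-S_m)/\ell)$. Here $j$ counts communication steps only. The message uses $\rho=\rho(z_m)$ until its position first has $r\le2L\epsilon$ or $t\ge K$. It uses $\rho=\rho_0$ from then on.

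At each step, every message draws $X_m\sim P_\rho$ from its own fresh common randomness. The transmitter sends the symbol of the true message. On output $Y$, the score $S_m$ increases by
$$\log\frac{W(Y|X_m)^{1/(1+\rho)}}{\sum_uP_\rho(u)W(Y|u)^{1/(1+\rho)}}.\tag{4}$$

**(ii) Confirmation.** For each $n\ge1$, message $m$ is *proposed* when $S_m$ first reaches $\log M+n(1-\beta)h$. Communication is suspended while pending proposals are tested, one at a time in a fixed order.

During a test, the transmitter sends $x$ if the proposal is correct and $x'$ otherwise. The receiver tracks the sum $Z$ of $\log(W_x(Y)/W_{x'}(Y))$ since the test began. The test is abandoned when $Z\le-h$, and otherwise it continues. Tests do not change the scores.

**(iii) Decision.** At time $\ell$, if a test is running and $Z\ge T\ell$, the receiver stops and outputs the message under test. Otherwise it waits until time $\lfloor K\ell\rfloor$. It then outputs the message under test, or an arbitrary message if no test is running.

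**Proposition 1.** For all $R>0$, $T\ge0$ and $K>1$, this code gives
$$J_\ell(0,\lceil e^{\ell R}\rceil)\le\exp\{\ell V(0,R)+O(\sqrt\ell)\}.$$

The proof is in Appendix C.

### B. Converse: Reducing the List in Short Blocks

The converse follows the number of plausible messages through many short blocks. In each block it applies a moment bound whose order is the local slope of $V$.

**Proposition 2.** Let $T\ge0$ and $K>1$. The quantity $\liminf_\ell\ell^{-1}\log J_\ell(0,\lceil e^{\ell R}\rceil)$ is at least $A(0,R)$ if $R\ge R_0$, and at least $V(0,R)$ if $R\ge KR_0$.

The proof is in Appendix D.

## IV. When the Two Constraints Conflict

### A. A Chord Criterion

**Theorem 2.** Let $W$ be positive and $\rho_0$ admissible. Let $R_0\le R<C$, $0<\gamma\le E_{\rm sp}(R)$ and $K>1$. Then
$$\mathcal E_{\rm ee}(R,\gamma)=\gamma+\max_{0<s\le s_0}\frac{s-RH(s)-\gamma}{\Lambda(s)},\tag{5}$$
$$\mathcal E_{\rm AFLF}(R,\gamma,K)\ge\min\{\mathcal E_{\rm ee}(R,\gamma),\ Ks_0-\rho_0R\}.\tag{6}$$
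Suppose also that $R\ge KR_0$. Let $s_1$ attain the maximum in (5), and let $s_2$ maximize $Ks-RH(s)$ on $[0,s_0]$.

1. If $s_1,s_2$ are compatible, then $\mathcal E_{\rm AFLF}=\mathcal E_{\rm sep}$. In particular, this holds if $E_0$ is concave on $[0,\rho_0]$.
2. If the two terms of $\mathcal E_{\rm sep}$ are equal, and $s_1,s_2$ are unique and not compatible, then $\mathcal E_{\rm AFLF}<\mathcal E_{\rm sep}$.

**Corollary 1.** For every positive DMC with $C>0$, there is $R^*<C$ such that $\mathcal E_{\rm AFLF}(R,\gamma,K)=\mathcal E_{\rm sep}(R,\gamma,K)$ for all $R\in[R^*,C)$, $\gamma>0$ and $K>1$.

Both results are proved in Appendix E.

### B. An Unbounded Gap

**Example 1 (Revisited).** Fix $\kappa\ge6$ and put $\theta=40\kappa$. The fast and safe modes are modeled on the functions
$$e_1(\rho)=\min\{4\theta\rho,\ 2+\tfrac12\theta\rho,\ 5\},\qquad e_2(\rho)=\min\{\theta\rho,\ 4\kappa-\tfrac1{10}+\rho,\ 4\kappa+2\}.$$
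For large $N$, let $Q=\lceil e^{4\theta N}\rceil$. For $k=1,2$, define a noise law $p_k$ on $\mathbb Z_Q$ as a mixture with one component for each line $d+c\rho$ in $e_k$. That component is uniform on a set of $\lceil Qe^{-cN}\rceil$ points and has weight proportional to $e^{-dN}$.

The channel $W_N$ has output alphabet $\mathbb Z_Q\times\{0,1\}$, and its two output coordinates are independent given the input.

- A data input $(k,u)\in\{1,2\}\times\mathbb Z_Q$ produces $u$ plus noise of law $p_k$, together with a fair bit.
- Two further inputs $x,x'$ produce a uniform element of $\mathbb Z_Q$, together with the bit $0$ or $1$ respectively, flipped with probability $e^{-N^2}$.

All transition probabilities are positive.

**Theorem 3.** Let $0<\gamma<1-4/\kappa$ and $R_N=\frac74\theta N$. For large $N$, the value $\rho_0=1$ is admissible for $W_N$, and Theorem 1 applies at $(R_N,\gamma N,2)$. As $N\to\infty$,
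$$\frac1N\mathcal E_{\rm AFLF}(R_N,\gamma N,2)\to\kappa-(\kappa-1)\gamma,$$
whereas
$$\frac1N\mathcal E_{\rm ee}(R_N,\gamma N)\to\infty,\qquad \frac2N\mathcal E_{\rm FLF}(R_N/2)=\frac2NE_{\rm sp}(R_N/2)\to\kappa.$$

The proof is in Appendix F. In the limit, each unit of overflow exponent costs $\kappa-1$ units of error exponent, although $\mathcal E_{\rm sep}$ registers no cost at all. Taking $\gamma=1-5/\kappa$ gives $\mathcal E_{\rm AFLF}<(6/\kappa)\,\mathcal E_{\rm sep}$ for large $N$.

## V. Conclusion and Future Work

The two constraints that define an almost-fixed-length strategy can be treated separately for binary hypothesis tests, but not for channel codes. For positive channels with $R\ge KR_0$, equation (2) describes their interaction exactly. Any loss comes from a part of $E_0$ that lies below its concave envelope, and the sphere packing exponent depends only on that envelope.

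We have not determined the exponent for $R<KR_0$, except where (6) meets $\mathcal E_{\rm ee}$. Channels with zero transition probabilities are also not covered. Finally, Theorem 3 uses large alphabets, and it would be interesting to know the largest possible loss for a given alphabet size.

## Appendix

### A. Proof of Lemma 1

We start with an observation. Suppose $f$ is continuous, $f(0)=0$, $f(u)/u$ is nonincreasing, and $f$ is differentiable and strictly concave on $(0,\delta]$. Then the tangent at any sufficiently small point lies above $f$ everywhere. On $[0,\delta]$ this is concavity. Beyond $\delta$, it holds because the tangent has nonnegative intercept and slope at least $f(\delta)/\delta$.

The function $E_0$ is definable in the real exponential field, which is o-minimal [20]. A definable function of one variable is $C^2$, with second derivative of constant sign, on some interval $(0,\delta]$ [21, Chs. 3 and 7]. Since $E_0(\rho)/\rho$ is strictly decreasing, that sign is negative. The observation gives condition 1 for small $\rho_0$.

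The finitely many functions $\mu_{uv}$ are analytic, so one of them is the largest on some $[0,\delta]$. It is strictly concave because $C>0$. Applying the observation to $\max\mu_{uv}$ gives condition 2 for small $\rho_0$.

Now let $\rho_0$ be any admissible value. Then $0<q(\rho_0+1)\le R_0\le q(0)<C$. Let $P=P_{\rho_0}$. Since $\beta=(1-\beta)\rho_0$ and $\rho_0\le1$, Jensen's inequality gives
$$\sum_{u,v}P(u)P(v)e^{-\mu_{uv}(\beta)}\le\sum_y\Big(\sum_uP(u)W(y|u)^{1-\beta}\Big)^{1+\rho_0}=e^{-s_0}.$$
On the diagonal, $e^{-\mu_{uu}(\beta)}=1>e^{-s_0}$. Hence some pair has $\mu_{uv}(\beta)>s_0$, and so $\mu_{xx'}(\beta)=\mu(\beta)>s_0$. ∎

### B. Proof of Lemma 2

*Part 1.* For $\delta>0$ we have $g(t)\le g(t+\delta)\le g(t)+s_0\delta$. By Fact 3, the same holds for $V(\cdot,r)$. At points of differentiability, $\partial_rV=H(\partial_tV)\in[0,\rho_0]$. The claims follow because $V$ is Lipschitz.

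*Part 2.* This is one half of Hopf's formula [19]. A supergradient $(\bar s,\bar\rho)$ of the minimum is an average of vectors $(s,H(s))$ over minimizers $s$. Let $\bar c$ be the corresponding average of $c(s)$. By minimality and convexity,
$$\bar c+\bar st+r\bar\rho\ \le\ c(\bar s)+\bar st+rH(\bar s)\ \le\ \bar c+\bar st+rH(\bar s).$$
Thus $\bar\rho\le H(\bar s)$ when $r>0$. So $A$ and $B$ are subsolutions, and Fact 3 gives $V\ge\max\{A,B\}$.

*Part 3.* The subgradients of $\max\{A_{s_1},B_{s_2}\}$ lie on the chord of $H$ between $s_1$ and $s_2$. Compatibility makes this function a supersolution, and it is at least $g$ at $r=0$. Fact 3 gives the bound. The point $0$ is compatible with every point because $E_0(\rho)/\rho$ decreases. The same holds for $s_0$ by condition 1 of Definition 2. ∎

### C. Proof of Proposition 1

Let $w$ be the true message. Imagine running parts (i) and (ii) forever. Let $\Theta$ be the time, counted in all channel uses, at which a test of $w$ begins that is never abandoned. Steps 1 and 2 show that
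$$\mathbb E\,e^{\ell g(\Theta/\ell)}\le e^{\ell V(0,R)+O(\sqrt\ell)}.\tag{7}$$
We use that $g$ is nondecreasing, $s_0$-Lipschitz, and equal to $T$ on $[K,\infty)$.

The communication rule never refers to the tests, and the channel is memoryless. We may therefore generate the infinite sequence of communication steps first. Independently, we generate a test duration $d_{m,n}\in\mathbb N\cup\{\infty\}$ for the $n$th proposal of each message $m$.

*Step 1: the true score.* An increment $\xi$ of the form (4) has $|\xi|\le b$. For the true message, its conditional law given the past satisfies
$$\mathbb E\,e^{-\rho\xi}=e^{-E_0(\rho)}.\tag{8}$$
Let $\sigma_0\le K\ell+1$ be the communication step at which $w$ switches permanently to $\rho_0$. Before that step, its position $z$ moves by $v=(1,-\xi)/\ell$. Keeping the same $z'$ in the definition of $V_\epsilon$ gives
$$\ell V_\epsilon(z+v)\le\ell V_\epsilon(z)+s(z)-\rho(z)\xi+\frac{1+b^2}{2\epsilon\ell}.$$
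By (3) and (8), $\exp\{\ell V_\epsilon(z_w)-j(1+b^2)/(2\epsilon\ell)\}$ is a supermartingale up to $\sigma_0$.

We have $|V-V_\epsilon|=O(\epsilon)$. For large $\ell$, the position at $\sigma_0$ has $r\ge0$, so $V\ge g(\sigma_0/\ell)$ there. Hence
$$\mathbb E\,e^{\ell g(\sigma_0/\ell)}\le e^{\ell V(0,R)+O(\sqrt\ell)}.$$

Let $\sigma_n$ be the communication step of the $n$th proposal of $w$. After $\sigma_0$, the process $e^{s_0j-\rho_0S_w}$ is a martingale. Up to $\sigma_n$, the score is at most $\log M+n(1-\beta)h+b$. Optional stopping shows that $\sigma_n$ is finite and that, given the past at $\sigma_0$ with position $(t,r)$,
$$\mathbb E\,e^{s_0(\sigma_n-\sigma_0)}\le e^{\rho_0(\ell r+b)+n\beta h}.$$
Either $\ell r\le2L\sqrt\ell$, or $t\ge K$ and $g(\sigma_n/\ell)=g(\sigma_0/\ell)$. Combining the two cases, uniformly in $n$,
$$\mathbb E\,e^{\ell g(\sigma_n/\ell)}\le e^{\ell V(0,R)+O(\sqrt\ell)+n\beta h}.\tag{9}$$

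*Step 2: abandoned tests.* By Lemma 1, choose $\beta'\in(\beta,1)$ with $\mu_{xx'}(\beta')\ge s_0$. Let $Z_k$ be the statistic after $k$ steps of a test. Under input $x$, the process $e^{s_0k-\beta'Z_k}$ is a supermartingale. Under input $x'$, so is $e^{s_0k+(1-\beta')Z_k}$. Therefore
$$\mathbb E[e^{s_0d_{w,n}};\,d_{w,n}<\infty]\le e^{-\beta'h},\qquad \mathbb E\,e^{s_0d_{m,n}}\le F:=e^{(1-\beta')(h+b)}\quad(m\ne w).\tag{10}$$
Choose $h$ so large that $e^{-\beta'h}\le\frac12$ and $Fe^{-(1-\beta)h}\le\frac12$.

Condition on all inputs and outputs of the communication steps. The processes $e^{S_m}$, $m\ne w$, are then independent martingales of mean one. By the maximal inequality, the total number $\nu_m$ of proposals of $m$ satisfies $\mathsf P(\nu_m\ge n)\le e^{-n(1-\beta)h}/M$.

Let $D=\sum_{m\ne w}\sum_{n\le\nu_m}d_{m,n}$, which bounds the time spent testing wrong messages. Under the same conditioning,
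$$\mathbb E\,e^{s_0D}\le\Big(1+\frac1M\sum_{n\ge1}F^ne^{-n(1-\beta)h}\Big)^{M}\le e.\tag{11}$$

If $n$ is the first index with $d_{w,n}=\infty$, then $\Theta\le\sigma_n+\sum_{k<n}d_{w,k}+D$. By independence, (10) and (11),
$$\mathbb E\,e^{\ell g(\Theta/\ell)}\le e\sum_{n\ge1}e^{-(n-1)\beta'h}\,\mathbb E\,e^{\ell g(\sigma_n/\ell)}.$$
Since $\beta'>\beta$, inserting (9) proves (7).

*Step 3: the cost.* Consider a test that starts at time $i\le\ell$. Apply Chernoff's bound with parameters $\Lambda(s)$ and $1-\Lambda(s)$, and minimize over $s\le s_0$. This gives
$$\mathsf P_x(Z_{\ell-i}<T\ell)\le e^{\ell g(i/\ell)},\qquad e^{T\ell}\,\mathsf P_{x'}(Z_{\ell-i}\ge T\ell)\le e^{\ell g(i/\ell)}.\tag{12}$$
Write $G$ for the left side of (7). There are three contributions to the cost.

- *Overflow.* A test of $w$ lasts forever with probability at least $\frac12$. So such a test starts at time $i$ with probability at most $2\mathsf P(\Theta=i)$. Also $g\ge0$ on $[1,\infty)$. Splitting according to the value of $\Theta$ and using (12) gives $\mathsf P(\tau>\ell)\le2G$.
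- *Error at time $\ell$.* A wrong test can start at time $i$ only if $\Theta\ge i$. By (12) and Markov's inequality, the contribution is at most $\sum_{i=0}^{\ell}\mathsf P(\Theta\ge i)e^{\ell g(i/\ell)}\le(\ell+1)G$.
- *Error at the deadline.* This requires $\Theta>K\ell$, in which case $g(\Theta/\ell)=T$. The contribution is at most $G$.

The total is at most $(\ell+4)G$, and (7) completes the proof. ∎

### D. Proof of Proposition 2

For $t\le1$ and $r\ge0$, let $J(t,r)$ be the smallest limit point of $\ell^{-1}\log J_\ell(i,M)$ as $\ell\to\infty$, $i/\ell\to t$ and $\ell^{-1}\log M\to r$, with $i\le\ell$ and $M\ge2$. A diagonal argument shows that $J$ is lower semicontinuous. It suffices to bound $J(0,R)$.

*Step 1: two messages.* Let $n=\ell-i$, and let $\pi_1,\pi_2$ be the laws of the first $n$ outputs under the two messages of a deterministic code. Considering the three possible actions at time $\ell$ gives
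$$J_\ell(i,M)\ge J_\ell(i,2)\ge\tfrac12\min_{\rm codes}\sum_{y^n}\min\{\pi_1(y^n),\,e^{T\ell}\pi_2(y^n)\}.$$
The sum is at least $e^{-nb}$. Thus $J$ is finite and $J(1,r)\ge0$.

For $t<1$, put $\zeta_j=jT\ell/n-\log(\pi_1/\pi_2)(Y^j)$. The increments of $\zeta_j$ are bounded, and the sum equals $\mathbb E_1e^{\min\{0,\zeta_n\}}$. The function $f(z)=-\delta^{-1}\log(1+e^{-\delta z})$ satisfies $f(z)\le\min\{0,z\}$, $0\le f'\le1$ and $|f''|\le\delta$. With $\lambda=f'(\zeta_j)$, Taylor's theorem gives
$$\mathbb E_1\big[e^{f(\zeta_{j+1})}\mid Y^j\big]\ge\exp\{f(\zeta_j)+\lambda T\ell/n-\mu(\lambda)-O(\delta)\}.$$
Iterate, let $\ell\to\infty$, and then let $\delta\to0$. We recover the known two-message bound (see [5]) in the form
$$J(t,0)\ge\min_{0\le\lambda\le1}\{\lambda T-(1-t)\mu(\lambda)\}\ge\min_{0\le s\le s_{\max}}A_s(t,0).\tag{13}$$

*Step 2: one block.* Let $\rho\ge0$ and $\eta>0$, with $t+\eta<1$ and $r>C\eta$. We claim that some $\Delta\in[0,C\eta]$ satisfies
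$$J(t,r)\ge J(t+\eta,r-\Delta)+\rho\Delta-\eta E_0(\rho).\tag{14}$$

First let $\rho>0$. Take a sequence $(\ell,i,M)$ that attains $J(t,r)$. Run an optimal deterministic code for $k=\lfloor\eta\ell\rfloor$ steps, and order the posterior as $\pi(1)\ge\dots\ge\pi(M)$, with $\pi(M+1)=0$.

The posterior is a mixture of the uniform laws on the $m$ most likely messages, with weights $m(\pi(m)-\pi(m+1))$. Let $\mathsf M$ be the mixing index. Given the outputs and $\mathsf M$, the rest of the code is a code for $\mathsf M$ equiprobable messages. Hence
$$J_\ell(i,M)\ge\mathbb E\,J_\ell(i+k,\mathsf M).\tag{15}$$

Put $\Phi(\pi)=(\sum_m\pi(m)^{1/(1+\rho)})^{1+\rho}$. Initially $\Phi=M^\rho$. In conditional expectation, one channel use multiplies $\Phi$ by
$$\sum_y\Big(\sum_uP(u)W(y|u)^{1/(1+\rho)}\Big)^{1+\rho}\ge e^{-E_0(\rho)},$$
where $P$ is the input law induced by message weights proportional to $\pi^{1/(1+\rho)}$.

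Arıkan's inequality [15, Thm. 1] states that $\sum_m\pi(m)m^\rho\ge(1+\log M)^{-\rho}\Phi(\pi)$. The rank of the true message is at most $\mathsf M$, so
$$\mathbb E\,\mathsf M^\rho\ge M^\rho e^{-kE_0(\rho)-o(\ell)}.$$
Split the range of $\mathsf M$ into $O(\ell)$ dyadic intervals. We obtain $M'\le M$ with
$$\mathsf P(\mathsf M\ge M')\ge(M/M')^\rho e^{-kE_0(\rho)-o(\ell)}.\tag{16}$$
The left side is at most one, so $\log(M/M')\le kC+o(\ell)$. In particular, $M'\ge2$ for large $\ell$.

Pass to a subsequence on which $\ell^{-1}\log(M/M')\to\Delta$. Then (15), (16) and monotonicity in $M$ give (14). The case $\rho=0$ follows by letting $\rho\downarrow0$ and using lower semicontinuity.

*Step 3: many blocks.* Let $\Omega\subset\{t<1,\ r>0\}$ be open. Let $U$ be a subsolution whose supergradients have nonnegative coordinates. We claim that
$$J\ge U\text{ on }\partial\Omega\quad\Longrightarrow\quad J\ge U\text{ in }\Omega.\tag{17}$$

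Let $L>0$ be a Lipschitz constant of $U$. For small $\epsilon>0$, put
$$U^\epsilon(z)=\max_{z'}\Big\{U(z')-\frac{|z-z'|^2}{2\epsilon}\Big\}=U(z)+O(\epsilon).$$
Suppose $z\in\Omega$ is farther than $2L\epsilon$ from $\partial\Omega$. A maximizer $z'$ then lies in $\Omega$, and $p=(s,\rho)=(z'-z)/\epsilon$ is a supergradient of $U$ at $z'$. By (1), $E_0(\rho)\le s$.

Apply (14) with this $\rho$ and with $\eta=\epsilon^2$, and put $v=(\eta,-\Delta)$. Then
$$J(z)\ge J(z+v)-p\cdot v,\qquad U^\epsilon(z+v)\ge U^\epsilon(z)+p\cdot v-O(\epsilon^3).$$
So the move from $z$ to $z+v$ increases $J-U^\epsilon$ by at most $O(\epsilon^3)$.

Repeat the move. After $O(\epsilon^{-2})$ moves, all within a fixed bounded set, we reach a point $z_\epsilon$ within $2L\epsilon$ of $\partial\Omega$. It satisfies $(J-U)(z)\ge(J-U)(z_\epsilon)-O(\epsilon)$. Letting $\epsilon\to0$ and using lower semicontinuity proves (17).

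*Step 4: conclusion.* Apply (17) to $U=\min_{0\le s\le s_{\max}}A_s$ on $\{t<1,\ r>0\}$. This is a subsolution by Lemma 2. The boundary inequality follows from (13) and from $U(1,r)\le0\le J(1,r)$. If $r\ge R_0(1-t)$, then $A_s(t,r)$ is nondecreasing in $s\ge s_0$, so $U=A$. Hence
$$J\ge A\quad\text{whenever }r\ge R_0(1-t).$$
This proves the first assertion.

If $r\ge R_0(K-t)$, then Fact 1, monotonicity in $M$, continuity of $E_{\rm sp}$ and (1) give
$$J(t,r)\ge T-(K-t)E_{\rm sp}\Big(\frac r{K-t}\Big)=B(t,r).$$

Now take $\Omega=\{t<1,\ r>R_0(K-t)\}$. On the part of its boundary where $t=1$, the minimum defining $A$ is attained at $s=0$. On the part where $r=R_0(K-t)$, the minimum defining $B$ is attained at $s=s_0$, because $q\ge R_0$ on $[0,\rho_0)$.

By Lemma 2, it follows that $V=\max\{A,B\}\le J$ on $\partial\Omega$. Applying (17) with $U=V$ proves the second assertion. ∎

### E. Proofs of Theorem 2 and Corollary 1

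Let $E'\ge\gamma$ denote the right side of (5), and let $s_1$ attain it. Then $A(0,R)\le-\gamma$ if and only if $\gamma+T\le E'$. In that case $A_{s_1}(0,R)\le-\gamma$ as well. Proposition 2 gives $\mathcal E_{\rm AFLF}\le E'$ for every $K$.

For any $s$ compatible with $s_1$, Lemma 2 and Proposition 1 give
$$\mathcal E_{\rm AFLF}\ge\min\{E',\ Ks-RH(s)\}.\tag{18}$$
(If the right side is below $\gamma$, this already follows from Fact 1.) Taking $s=s_0$ and using Fact 2 proves (5) and (6). Taking $s=s_2$ and using (1) proves part 1.

For part 2, suppose that $\mathcal E_{\rm sep}$ is achievable, and put $T=\mathcal E_{\rm sep}-\gamma$. Then $A(0,R)=B(0,R)=-\gamma$. By Theorem 1 and Lemma 2, also $V(0,R)=-\gamma$.

Uniqueness makes $A$ and $B$ differentiable at $(0,R)$, with gradients $(s_1,H(s_1))$ and $(s_2,H(s_2))$. Since $V\ge\max\{A,B\}$ with equality at this point, every convex combination of these gradients is a subgradient of $V$. As $V$ is a supersolution, $s_1$ and $s_2$ are compatible. This is a contradiction.

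For the corollary, use Lemma 1 to choose $\rho_0$ with $E_0$ concave on $[0,\rho_0]$. Let $R\ge R_0$. By Remark 2 we may assume $\gamma\le E_{\rm sp}(R)$. Part 1 covers $K\le R/R_0$. For larger $K$,
$$Ks_0-\rho_0R\ge(R/R_0)E_{\rm sp}(R_0)\ge E_{\rm sp}(R_0)>0.$$
On the other hand, $H(s)\ge s/C$ and $\Lambda(s)\ge s/C_1$, so (5) gives $\mathcal E_{\rm ee}\le E_{\rm sp}(R)+C_1(1-R/C)$. This is below $E_{\rm sp}(R_0)$ when $R$ is close to $C$. Then (6) and Fact 2 give $\mathcal E_{\rm AFLF}=\mathcal E_{\rm ee}=\mathcal E_{\rm sep}$. ∎

### F. Proof of Theorem 3

Implied constants may depend on $\kappa$.

*Step 1: Gallager's function.* Put $a=1/(1+\rho)$. For every $P$, Jensen's inequality gives
$$\sum_y\Big(\sum_uP(u)W(y|u)^a\Big)^{1+\rho}\ge(2Q)^{-\rho}\min_u\Big(\sum_yW(y|u)^a\Big)^{1+\rho}.$$
Equality holds for the uniform law on whichever of the three input classes attains the minimum. Hence $E_0=\max\{E^{(1)},E^{(2)},E^{(3)}\}$, a maximum of three concave functions.

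The inputs $x,x'$ give $E^{(3)}(\rho)\le\rho\log2$. For $k=1,2$,
$$E^{(k)}(\rho)=\rho\log Q-(1+\rho)\log\sum_zp_k(z)^a=Ne_k(\rho)+O(1+\rho).$$
The last equality holds because $\sum_zp_k(z)^a$ lies between the largest and the sum of the corresponding quantities for the three weighted components.

*Step 2: admissibility of $\rho_0=1$.* Let $N$ be large. On $[0,1]$ we have $E^{(3)}(\rho)\le\rho E^{(2)}(1)\le E^{(2)}(\rho)$. On $[5/\theta,1]$, the function $E_0=E^{(2)}$ is concave, so $q$ is nonincreasing there. Concavity also gives $R_0/N\to1$.

On $[0,5/\theta]$, concavity and Step 1 show that $E^{(1)}$ and $E^{(2)}$ have slopes at least $(20\kappa-o(1))N$. On the same interval, $q\le5\kappa N$. So $q'=(q-E_0')/(1-\rho)\le0$ almost everywhere there as well.

For $\rho\ge1$, the tangent of $E^{(2)}$ at $1$ lies above $E^{(2)}$ by concavity. It also lies above $E^{(1)}\le5N+O(1+\rho)$ and above $E^{(3)}$. This proves condition 1.

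Next, $2\mu_{xx'}(\frac12)=N^2-O(1)$, while every pair with $\{u,v\}\ne\{x,x'\}$ has $D(W_u\|W_v)\le N^2/2+O(N)$. For such a pair and $\lambda\le\frac12$, concavity gives
$$\mu_{uv}(\lambda)\le\lambda D(W_u\|W_v)\le2\lambda\,\mu_{xx'}(\tfrac12)\le\mu_{xx'}(\lambda).$$
Since $\mu_{uv}(\lambda)=\mu_{vu}(1-\lambda)$ and $\mu_{xx'}=\mu_{x'x}$, we get $\mu=\mu_{xx'}$ on $[0,1]$. This proves condition 2. It also shows that $\Lambda=O(1/N)$ on $[0,s_0]$.

*Step 3: the limiting equation.* The functions $\theta H(Ns)$ converge locally uniformly to a piecewise linear function $\bar H$. Its corners are
$$(0,0),\qquad(\tfrac{16}7,\tfrac47),\qquad(4,4),\qquad(4\kappa,4\kappa),$$
and its final slope is $\theta$. By Fact 3, $N^{-1}V_{NT}(t,\theta Nr)$ converges to the solution $\bar V$ of (2) built from $\bar H$ and
$$\bar A=\min_s\{s(t-1)+r\bar H(s)\},\qquad \bar B=T+\min_s\{s(t-2)+r\bar H(s)\},$$
where $0\le s\le4\kappa+\frac9{10}$.

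By (1), $E_{\rm sp}(R_N)/N\to\frac97$ and $2E_{\rm sp}(R_N/2)/N\to\kappa$. Since also $R_N\ge2R_0$, Theorem 1 applies. Fact 1 gives $\mathcal E_{\rm FLF}(R_N/2)=E_{\rm sp}(R_N/2)$, and (5) gives $\mathcal E_{\rm ee}/N\to\infty$.

It remains to prove that
$$\bar V(0,\tfrac74)=T/\kappa-1\qquad\text{for }4\le T\le\kappa.\tag{19}$$
Indeed, $V_T$ is nondecreasing in $T$. So (19) and Theorem 1 give the limit $\gamma+\kappa(1-\gamma)$, as claimed.

*Step 4: proof of (19).* Define
$$\phi=\tfrac{16}7(t-1)+\tfrac47r,\qquad \psi=4(t+r-2)+T/\kappa.$$
The gradients of $\phi$, $\psi$ and $\kappa\psi$ are the three nonzero corners of $\bar H$. At $(0,\frac74)$ we have $\phi=-\frac97<\psi=T/\kappa-1\le0$.

For the upper bound, let $U=\max\{\min\{0,\phi\},\psi,\kappa\psi\}$, which is at least $\max\{\bar A,\bar B\}$. We check that $U$ is a supersolution.

- Where $\psi>0$, we have $U=\kappa\psi$.
- Where $\psi<0$, the function $U$ is locally $\min\{0,\phi\}$ or $\max\{\phi,\psi\}$. In both cases its subgradients lie on the graph of $\bar H$.
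- On the line $\psi=0$, the function $U$ vanishes. Its subgradients there have the form $(s,s)$ with $0\le s\le4\kappa$, and $s\ge\bar H(s)$ on this range.

Hence $\bar V\le U$, and $U=\psi$ at $(0,\frac74)$.

For the lower bound, consider the triangle $\{t\ge0,\ \phi\le\psi\le0\}$. Its apex $\phi=\psi=0$ has $r=\frac43(1-\frac T{4\kappa})\ge1$. The two edges leave the apex in the directions $(-1,\frac12)$ and $(-1,1)$. Thus $r\ge1$ throughout the triangle, and the minima in $\bar A$ and $\bar B$ are attained at one of the four corners of $\bar H$.

- On the edge $\phi=\psi$, the four values for $\bar A$ are $0$, $\phi$, $4(t+r-1)$ and $4\kappa(t+r-1)$. So $\bar A=\psi$.
- On the edge $\psi=0$, we have $t+r\ge\frac74$. The four values for $\bar B$ are $T$, a number at least $T-\frac{25}7$, $T-T/\kappa$, and $0$. So $\bar B=\psi$.

Therefore $\bar V\ge\psi$ on both edges. Suppose that $\bar V<\psi$ somewhere in the triangle. For small $\delta>0$, the function $\bar V-\psi+\delta/t$ then has a negative minimum at an interior point. At that point $(4+\delta/t^2,\,4)$ is a subgradient of $\bar V$. This is impossible, because $\bar H(4+\delta/t^2)>4$. Hence $\bar V\ge\psi$ on the triangle, which proves (19). ∎
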